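# Learning Branching Causal Models with Unknown Offspring Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal discovery from count data in which every event triggers a random number of events at other nodes. Existing identifiability results for these models fix the offspring and noise laws and exclude cycles. We leave all laws unknown, subject to a mild support condition, and allow feedback. For graphs without two-cycles, we determine exactly which models have the same distribution. In particular, the graph and all laws are identifiable unless some edge is of Poisson–Bernoulli type or of its negative binomial analogue. When two-cycles are allowed, every ambiguous pair of nodes lies in a family with at most eleven parameters. We also give a polynomial-time algorithm that, under explicit margin conditions, recovers a bounded-degree graph on $p$ nodes from $O(\log p)$ samples.

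## 1 Introduction

Many data sets count events that trigger one another, such as infections in population groups or alarms in a network. Often only the totals are recorded. A branching structural equation model describes such data: each node receives some exogenous events, and each event at a node triggers a random number of events at each child of that node. We consider the problem of inferring the graph from independent observations of the totals.

For acyclic linear equations in continuous variables, the corresponding problem has a nonparametric solution: the graph is identifiable when the noise is non-Gaussian (Shimizu et al., 2006). For branching models, the identifiability results known to us assume Poisson noise, a specified offspring family, and an acyclic graph. Qiao et al. (2023) prove identifiability for Poisson offspring. Qiao et al. (2024) and Xiang et al. (2024) treat Bernoulli offspring, for which a single edge cannot be oriented, and give graphical conditions under which orientation is possible. Achab et al. (2018) allow feedback with Poisson offspring, but their consistency theorem assumes identifiability. Outside the branching framework, causal orders of acyclic graphs can be found from a known variance function (Park and Raskutti, 2018) or from mean independence (Mesters et al., 2026). These results leave open which branching models are identifiable when the laws are unknown and feedback is possible.

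We settle this question for all graphs without two-cycles, under the support condition (2.2) and with no moment or faithfulness assumptions. Theorem 3.1 gives a necessary and sufficient condition for two models to have the same distribution. For arbitrary graphs, Theorem 3.4 confines all ambiguity to pairs of nodes whose laws lie in a finite-dimensional family, and to Bernoulli pairs when the noise is Poisson. Theorem 4.2 gives a high-dimensional guarantee for recovering the graph.

Our proofs use several earlier ideas. Xiang et al. (2024) isolate local structures by setting arguments of the generating function to zero. The two exceptional families are known from reversible integer-valued Markov chains (Wolpert and Brown, 2021). Our treatment of two-cycles is a version of Lie's theorem on double translation surfaces (Lie, 1882; Little, 1983). The algorithm finds the skeleton by a search over conditioning sets, as in Bresler et al. (2013). It then orients each edge by a rank-one test on two-row matrices, a technique that Tramontano et al. (2022) apply to the cumulants of linear polytree models.

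Section 2 defines the models and their normal forms. Section 3 contains the identifiability theorems and a population algorithm, and Section 4 treats finite samples. Section 5 lists remaining questions. All proofs are in Appendix A.

## 2 Branching Structural Causal Models

Let $G$ be a directed graph on $V=\{1,\dots,p\}$ without self-loops, and let $\mathrm{pa}_G(j)$ be the set of parents of $j$. We call $G$ *simple* if it never contains both $i\to j$ and $j\to i$. A simple graph may contain longer cycles. The *skeleton* of $G$ is its underlying undirected graph, $N(i)$ is the set of neighbors of $i$ in the skeleton, and $G[S]$ is the subgraph induced on $S$.

### 2.1 Structural Equations

Each node $j$ has a noise variable $\varepsilon_j$. Each edge $i\to j$ has offspring variables $\xi_{ij}^{(1)},\xi_{ij}^{(2)},\dots$, which are copies of a variable $\xi_{ij}$ that is not identically zero. All these variables are independent and take values in $\{0,1,2,\dots\}$. For non-edges, $\xi_{ij}=0$. The observed vector $X$ is the least solution of

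$$X_j=\varepsilon_j+\sum_{i\in \mathrm{pa}_G(j)}\ \sum_{r=1}^{X_i}\xi_{ij}^{(r)},\qquad j\in V. \tag{2.1}$$

Iterating (2.1) from zero adds one generation at a time, so $X$ is the total progeny of a multitype branching process started from $\varepsilon$.

**Definition 2.1.** A *model* consists of a graph and of noise and offspring laws such that $X$ is almost surely finite and, for all $i,j$,

$$\mathbb P(\varepsilon_j=0)>0,\qquad \mathbb P(\varepsilon_j=1)>0,\qquad \mathbb P(\xi_{ij}=0)>0. \tag{2.2}$$

Two models are *equivalent* if they give the same distribution of $X$.

We exclude self-loops because they cannot be detected when the laws are unknown. A loop at $j$ is absorbed by replacing each arrival at $j$ with the whole family that it generates through the loop.

### 2.2 Generating Functions and Normal Forms

Let $P_j$ and $P_{ij}$ be the probability generating functions of $\varepsilon_j$ and $\xi_{ij}$. With $\kappa_j=P_j'(0)/P_j(0)$, define

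$$a_j(y)=\log\frac{P_j(y/\kappa_j)}{P_j(0)},\qquad f_{ij}(y)=\frac{P_{ij}(y/\kappa_j)}{P_{ij}(0)},\qquad u_i=\kappa_i\prod_jP_{ij}(0).$$

We call $(u,a,f)$ the *normal form* of the model.

More generally, a *system* is a family $(a_j,f_{ij})$ of real power series that converge near zero, with $a_j(y)=y+O(y^2)$, $f_{ij}(0)=1$ and $f_{ii}=1$. Its graph contains $i\to j$ when $f_{ij}\ne1$. It is *nonnegative* if all $e^{a_j}$ and $f_{ij}$ have nonnegative coefficients. Its *potential* is

$$\Phi(s)=\sum_j a_j(y_j(s)),\qquad\text{where}\quad y_i=s_i\prod_j f_{ij}(y_j). \tag{2.3}$$

These equations have a unique power series solution $y(s)$, which converges near zero. Setting $s_k=0$ forces $y_k=0$. Hence the restriction of a system to $T\subseteq V$ has potential $\Phi|_{s_{V\setminus T}=0}$. In particular, $\Phi$ determines each $a_j$.

**Proposition 2.2.**

1. We have $\mathbb E[z^X]=\mathbb P(X=0)\exp\Phi(u_1z_1,\dots,u_pz_p)$. Two models are equivalent if and only if they have the same $u$ and the same $\Phi$.
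2. Models correspond bijectively to triples $(u,a,f)$ in which $u$ is positive, the system is nonnegative, and the series $\exp\Phi$ converges at $u$.
3. Given $X_S=0$, the remaining coordinates follow the model whose normal form is the restriction of $(u,a,f)$ to $V\setminus S$.

Throughout, we write

$$A_j(y)=y\,a_j'(y),\qquad \Gamma_{ij}(y)=y\,f_{ij}'(y)/f_{ij}(y),\qquad \alpha_{ij}=f_{ij}'(0).$$

### 2.3 Exceptional Laws

**Definition 2.3.** An edge $i\to j$ is *reversible* in either of the following cases.

1. Both $\varepsilon_i$ and $\varepsilon_j$ are Poisson, and $\xi_{ij}$ is Bernoulli.
2. Both noises are negative binomial with the same shape $r$, so that $P_k(z)\propto(1-q_kz)^{-r}$ for $k=i,j$. Moreover, $\mathbb P(\xi_{ij}=m+1)=q_j\,\mathbb P(\xi_{ij}=m)$ for all $m\ge1$.

The edge is *geometric* if the second case holds and the last relation also holds for $m=0$.

For $c>0$, put $a^c(y)=-c^{-1}\log(1-cy)$, and put $a^0(y)=y$. In normal form, an edge is reversible when

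$$a_i=a_j=a^c,\qquad f_{ij}(y)=1+\frac{\sigma y}{1-cy}\qquad\text{for some }c\ge0,\ \sigma>0. \tag{2.4}$$

It is geometric when $\sigma=c$, in which case $f_{ij}=\exp(c\,a^c)$. To *reverse* the edge is to exchange $f_{ij}$ and $f_{ji}$ and leave the rest of the normal form unchanged.

**Definition 2.4.** An adjacent pair $\{i,j\}$ is *quartic* if there is a homogeneous quartic polynomial $Q$ on $\mathbb R^3$ such that both curves $w=(1,-\Gamma_{ji},A_i)$ and $w=(-\Gamma_{ij},1,A_j)$ satisfy

$$w(y)\times y\,w'(y)=\nabla Q(w(y)). \tag{2.5}$$

This condition involves only the laws of $\varepsilon_i,\varepsilon_j,\xi_{ij},\xi_{ji}$. It is linear in $Q$, so whenever it fails, finitely many Taylor coefficients certify the failure.

**Proposition 2.5.** The four laws of a quartic pair are determined by eleven real numbers: $\kappa_i$, $\kappa_j$ and nine coefficients of $Q$.

## 3 Learning Branching Models from Distributions

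We first describe what the distribution determines, and then give a population algorithm for the graph.

### 3.1 Equivalence for Simple Graphs

For a graph $H$, define the formal sum of vertex sets

$$\iota(H)=\sum_{j}\Big(\langle \mathrm{pa}_H(j)\rangle-\langle \mathrm{pa}_H(j)\cup\{j\}\rangle\Big).$$

Up to terms that depend only on the vertex set, this is the standard imset of Studený (2005). Johnson and Semnani (2025) use imsets for cyclic Gaussian models.

**Theorem 3.1.** Consider two models on simple graphs $G$ and $\tilde G$. They are equivalent if and only if the second normal form arises from the first by reversing a set $D$ of reversible edges, where the vertex set $S$ of each connected component of $D$ satisfies the following conditions.

1. For each $k\notin S$ there is $t_k\ge0$ with $f_{kj}=\exp(t_ka_j)$ for all $j\in S$.
2. Every non-geometric edge $i\to j$ of $G[S]$ lies in $D$ and satisfies $\mathrm{pa}_G(j)\setminus\{i\}=\mathrm{pa}_{\tilde G}(i)\setminus\{j\}$. All other edges into $j$ in $G[S]$, and all other edges into $i$ in $\tilde G[S]$, are geometric.
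3. $\iota(G[S])=\iota(\tilde G[S])$.

Moreover, every such reversal of a model on a simple graph is again a model.

**Corollary 3.2.** If a model on a simple graph has no reversible edge, then its graph and all its laws are identifiable among models on simple graphs.

**Example 3.3.** Let $V=\mathbb Z/p\mathbb Z$ with $p\ge5$, let $\mathrm{pa}(j)=\{j-1,j-2\}$, and let all edges be geometric. Reversing a single edge violates condition 1. Reversing all edges satisfies the three conditions. Thus an equivalence class need not be connected by single-edge reversals.

### 3.2 Graphs with Two-Cycles

**Theorem 3.4.** Equivalent models on arbitrary graphs have the same skeleton. They also have the same $(f_{ij},f_{ji})$ for every adjacent pair that satisfies one of the following conditions in the first model.

1. The pair is not quartic.
2. Both noises are Poisson, and $\xi_{ij}$ or $\xi_{ji}$ exceeds $1$ with positive probability.

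If every adjacent pair satisfies one of these conditions, then the model is identifiable among all models.

The theorem also applies when each observation is the vector of totals of a single cascade, started by one event whose type is not recorded.

**Corollary 3.5.** Suppose that the type of the first event has a distribution $\mu$ with positive entries, and that every edge has $\mathbb P(\xi_{ij}\ge2)>0$. Then the law of the cascade totals determines $\mu$, the graph, and all offspring laws.

### 3.3 Recovering the Skeleton

Put $Z(T)=\mathbb P(X_T=0)$. For distinct $i,j\notin S$, define

$$d_S(i,j)=Z(S)\,Z(S\cup\{i,j\})-Z(S\cup\{i\})\,Z(S\cup\{j\}).$$

**Proposition 3.6.** If $i$ and $j$ are adjacent, then $d_S(i,j)>0$ for every $S$. Otherwise, $d_{N(i)}(i,j)=0$.

### 3.4 Recovering Orientations

For adjacent $i$ and $j$, let $S=(N(i)\cup N(j))\setminus\{i,j\}$ and

$$R_r(t)=\sum_{m\ge0}\mathbb P(X_i=r,\ X_j=m,\ X_S=0)\,t^m.$$

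For $2\le r\le K$, let $C_r^{i\to j,K}$ be the $2\times(K+1)$ matrix whose rows are the coefficients of $t^0,\dots,t^K$ in $R_1^r$ and in $R_rR_0^{r-1}$. Let $v_K(i,j)$ be the largest absolute value of a $2\times2$ minor of these matrices.

**Theorem 3.7.** Let $i$ and $j$ be adjacent.

1. If $j\to i$ is absent, then every $C_r^{i\to j,K}$ has rank one, so $v_K(i,j)=0$.
2. Suppose that $j\to i$ is present. If the pair is not quartic, then $v_K(i,j)>0$ for all large $K$. The same holds if $i\to j$ is absent and $j\to i$ is not reversible.

These statements give the following procedure, in which $\Delta$ bounds the degree of the skeleton.

**Algorithm 1** (inputs $\Delta$ and $K$).

1. Join $i$ and $j$ if $d_S(i,j)>0$ for all $S\subseteq V\setminus\{i,j\}$ with $|S|\le\Delta$.
2. For each ordered pair $(i,j)$ of joined nodes, include the edge $j\to i$ if $v_K(i,j)>0$.

## 4 Learning Branching Models from Data

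We now have $n$ independent copies of $X$. We assume that the skeleton has degree at most $\Delta$. We also assume that, for some $\gamma>0$, all nodes $j$ and all edges $i\to j$ satisfy

$$\min\{\mathbb P(X_j=0),\ \mathbb P(\varepsilon_j=1)\}\ge\gamma,\qquad \min\{\mathbb P(\xi_{ij}=0),\ \mathbb P(\xi_{ij}=1)\}\ge\gamma. \tag{4.1}$$

The sample version of Algorithm 1 replaces probabilities by frequencies. It compares with $\gamma^{4\Delta+4}/2$ in step 1 and with $\delta/2$ in step 2, where $\delta>0$ is a further input.

### 4.1 Consistency for the Skeleton

**Lemma 4.1.** If $i$ and $j$ are adjacent and $|S|\le\Delta$, then $d_S(i,j)\ge\gamma^{4\Delta+4}$. The sample algorithm finds the skeleton with probability at least

$$1-2(p+1)^{\Delta+2}\exp\{-2n\gamma^{8\Delta+8}/81\}.$$

### 4.2 Consistency for Orientations

**Theorem 4.2.** Suppose that $v_K(i,j)\ge\delta$ for every edge $j\to i$, and put

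$$\eta=\frac19\min\Big\{\gamma^{4\Delta+4},\ \frac{\delta}{K(K+1)}\Big\}.$$

Then the sample algorithm returns $G$ with probability at least

$$1-2\big\{(p+1)^{\Delta+2}+p^2(K+1)^2\big\}e^{-2n\eta^2}.$$

Theorem 3.7 provides suitable $K$ and $\delta$ for every model without quartic pairs, and for every model on a simple graph without reversible edges. With Poisson noise, they can be made explicit.

**Corollary 4.3.** Suppose that all noises are Poisson and that every edge has $\mathbb P(\xi_{ij}=2)\ge\gamma$. Then Theorem 4.2 applies with $K=2$ and $\delta=\gamma^{13\Delta+8}$. For fixed $\gamma$ and $\Delta$, a sample of size $O(\log(p/\zeta))$ thus recovers $G$ with probability at least $1-\zeta$, whatever its cycles.

**Computational Complexity.** The skeleton search takes $O(n\Delta p^{\Delta+2})$ operations, and the orientation step takes $O(p\Delta(n\Delta+K^3))$.

## 5 Conclusion

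We have characterized the equivalence of branching models with unknown laws on all simple graphs, cyclic or not. The only obstructions to identifiability are edges of Poisson–Bernoulli type and their negative binomial analogues. Three questions remain.

*Which equivalences occur with two-cycles?* Theorem 3.4 gives a necessary condition for ambiguity. We have not determined which quartic pairs have a second nonnegative representation, or when such a representation extends to the whole graph.

*How should reversible edges be oriented from data?* Theorem 3.1 shows that the surrounding graph can force their direction, but Algorithm 1 does not use this information.

*Can the degree bound be removed?* Conditioning on zero counts costs a factor that is exponential in the degree.

## Appendix A Lemmas and Proofs

### A.1 Section 2

*Proof of Proposition 2.2.* Let $h_i(z)$ be the generating function of the totals descending from one event of type $i$, including that event, restricted to finite outcomes. Conditioning on the first generation gives the classical equations (Good, 1960)

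$$h_i=z_i\prod_jP_{ij}(h_j),\qquad \mathbb E[z^X;\,X\text{ finite}]=\prod_jP_j(h_j).$$

By (2.2), $X$ is almost surely finite exactly when all $h_i(\mathbf 1)=1$. The substitution $y_i=\kappa_ih_i$, $s_i=u_iz_i$ gives (2.3) and the formula in part 1. Since $\Phi(s)=\sum_is_i+O(|s|^2)$, we have $u_i=\mathbb P(X=e_i)/\mathbb P(X=0)$. The distribution therefore determines $u$ and $\Phi$. Conversely, they determine the distribution, because it has total mass one.

For part 2, the normal form determines $\kappa=y(u)$, and hence all laws. Now let a triple as in the statement be given, and regard $E_j=e^{a_j}$ as a power series. The series $y_j(s)$ has nonnegative coefficients, which are bounded by those of $\exp\Phi=\prod_kE_k(y_k)$. So $\kappa=y(u)$ is finite. The values $E_j(\kappa_j)$ are finite, and so are the values $f_{ij}(\kappa_j)$ by (2.3). Define

$$P_j(z)=E_j(\kappa_jz)/E_j(\kappa_j),\qquad P_{ij}(z)=f_{ij}(\kappa_jz)/f_{ij}(\kappa_j).$$

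These laws satisfy (2.2), have normal form $(u,a,f)$, and give $h_i(\mathbf 1)=y_i(u)/\kappa_i=1$.

Part 3 follows from the first two parts by setting $z_S=0$. ∎

*Proof of Proposition 2.5.* At $y=0$, equation (2.5) gives $\nabla Q(1,0,0)=\nabla Q(0,1,0)=0$. So six of the fifteen coefficients of $Q$ vanish.

Write the first curve as $w=(1,B,A)$. The last two components of (2.5) are

$$yB'=\partial_3Q(1,B,A),\qquad yA'=-\partial_2Q(1,B,A).$$

The Jacobian $J$ of the right-hand side at the origin has trace zero. Comparing coefficients of $y$ shows that $(B'(0),1)$ is an eigenvector with eigenvalue $1$. The other eigenvalue is therefore $-1$, and $Q$ determines $B'(0)$. For $m\ge2$, the matrix $mI-J$ is invertible, so the coefficients of $y^m$ are determined by the earlier ones.

Thus $Q$ determines $\Gamma_{ji}$ and $A_i$, and hence $f_{ji}$ and $a_i$. The second curve is treated in the same way. The values $\kappa_i$ and $\kappa_j$ then determine the four laws. ∎

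### A.2 Section 3

We first pass to coordinates in which each node contributes one summand. For a system, put $x_i=s_i\,\partial_i\Phi$. Since $x_i=s_i(1+O(|s|))$, the map $s\mapsto x$ is an analytic change of coordinates near zero that preserves signs.

**Lemma A.1.** Near zero,

$$x_j=A_j(y_j)+\sum_i\Gamma_{ij}(y_j)\,x_i, \tag{A.1}$$

$$\partial_i\Phi\big|_{s_i=0}=\Big(1+\sum_k\alpha_{ki}x_k\Big)\prod_jf_{ij}(y_j). \tag{A.2}$$

For small positive $x$, let $y_j$ be the small solution of (A.1), and put

$$I_j(x)=x_j\log y_j-a_j(y_j)-\sum_ix_i\log f_{ij}(y_j).$$

Then $I_j$ depends only on $a_j$ and the incoming series $f_{ij}$. Two systems have the same potential if and only if they have the same $\sum_jI_j$.

*Proof.* For small positive $s$, we have $d\Phi=\sum_ix_i\,d\log s_i=\sum_jA_j\,d\log y_j$. By (2.3), $d\log s_i=d\log y_i-\sum_j\Gamma_{ij}\,d\log y_j$. Comparing coefficients gives (A.1), which extends by analyticity. Dividing the equation for node $i$ by $s_i$ and letting $s_i\to0$ gives (A.2).

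By (2.3), $\sum_jI_j=\sum_ix_i\log s_i-\Phi$, which is determined by $\Phi$. Its gradient in $x$ is $(\log s_i)_i$. So it determines $s(x)$, hence $x(s)$, and hence $\Phi$, since $\Phi(0)=0$. ∎

Equation (A.1) says that $y_j$ is a stationary point of the expression defining $I_j$. We may therefore hold $y_j$ fixed when taking first derivatives of $I_j$.

For a system on $\{1,2\}$, abbreviate

$$f=f_{12}=1+\alpha y+\rho y^2+\cdots,\qquad g=f_{21}=1+\beta y+\tau y^2+\cdots,\qquad c_i=a_i''(0).$$

A tilde marks the quantities of a second system.

**Lemma A.2.** The potential of a two-node system determines $\alpha+\beta$ and the following series in one variable $s$:

$$F_1=f\,(1+\beta A_2),\qquad F_2=g\,(1+\alpha A_1),$$

$$H=\beta sff'(1+\beta A_2)+f^2\Big(\frac{c_1}2+\tau A_2+\frac{\beta^2}2(sA_2'-A_2)\Big).$$

Two distinct systems with the same potential have $\alpha\ne\tilde\alpha$ and $\beta\ne\tilde\beta$.

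*Proof.* Write $s_2=s$ and $f=f(s)$. Up to terms of order $s_1^3$, the solution of (2.3) is

$$y_1=s_1f+s_1^2\beta sff',\qquad y_2=s+s_1\beta sf+s_1^2s(\beta^2sff'+\tau f^2).$$

Hence $\Phi=a_2(s)+s_1F_1(s)+s_1^2H(s)+O(s_1^3)$. Exchanging the nodes gives $F_2$, and $F_1'(0)=\alpha+\beta$. If one of the slopes $\alpha,\beta$ agrees in two systems, then both do, and $F_1,F_2$ determine $f,g$. ∎

**Lemma A.3.** Suppose that two distinct two-node systems have the same potential, that $g=1$ and $\tilde f=1$, and that the first system is nonnegative. Then $1\to2$ is reversible and $\tilde g=f$. Conversely, if the only edge of a two-node system is reversible, then reversing it preserves the potential.

*Proof.* Put $\sigma=\alpha=\tilde\beta$. Lemma A.2 gives $\sigma>0$, $f=1+\sigma A_2$ and $\tilde g=1+\sigma A_1$. In particular, $\tilde\tau=\sigma c_1$. The equality $H=\tilde H$ reads

$$\frac{c_1}2(1+\sigma A_2)^2=\frac{c_1}2+\sigma c_1A_2+\frac{\sigma^2}2(sA_2'-A_2),$$

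that is, $sA_2'=A_2+c_1A_2^2$. Its only series solution with $A_2=s+O(s^2)$ is $s/(1-c_1s)$. Thus $c_2=c_1=:c$, and exchanging the nodes and the systems gives $A_1=A_2$. The coefficient of $y^2$ in $f$ is $\sigma c$, so $c\ge0$. This is (2.4).

Conversely, under (2.4) with $c>0$, the potential is

$$-c^{-1}\log\{(1-cs_1)(1-cs_2)-c\sigma s_1s_2\}.$$

For $c=0$ it is $s_1+s_2+\sigma s_1s_2$. Both expressions are symmetric. ∎

Apply Lemmas A.2 and A.3 to the restriction to each pair. They show that two nonnegative systems on simple graphs with the same potential differ only by the reversal of a set of reversible edges. The next lemma describes how reversals interact.

**Lemma A.4.** Consider two such systems on $\{1,2,3\}$. Arrows refer to the first system.

- (a) If only $\{1,2\}$ is reversed, then $f_{31}=\exp(ta_1)$ and $f_{32}=\exp(ta_2)$ for a common $t\ge0$.
- (b) If exactly the edges $2\to1\to3$ are reversed, then $2$ and $3$ are not adjacent.
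- (c) If exactly the edges $2\leftarrow1\to3$ are reversed, then $2$ and $3$ are adjacent. If their edge is $2\to3$, then $1\to2$ and $2\to3$ are geometric.
- (d) If $1\to2$, $2\to3$ and $1\to3$ are all reversed, then $1\to2$ and $2\to3$ are geometric.

*Proof.* In (a)–(c), the systems agree on $\{2,3\}$. So $y_2,y_3,x_2,x_3$ agree at $s_1=0$, and we can compare (A.2) for $i=1$. Write $\sigma_k$ for the parameter in (2.4) of a reversed edge $\{1,k\}$.

(a) Say the edge is $1\to2$. After cancelling $f_{13}(y_3)$, we obtain

$$(1+\alpha_{31}x_3)(1+\sigma_2A_2(y_2))=1+\alpha_{31}x_3+\sigma_2x_2.$$

Thus $x_2=(1+\alpha_{31}x_3)A_2(y_2)$, and (A.1) gives $\Gamma_{32}=\alpha_{31}A_2$. Exchanging the two systems and the nodes $1,2$ gives $\Gamma_{31}=\alpha_{32}A_1$. The claim follows with $t=\alpha_{31}=\alpha_{32}$.

(b) Here

$$(1+\sigma_2x_2)(1+\sigma_3A_3(y_3))=(1+\sigma_3x_3)(1+\sigma_2A_2(y_2)).$$

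Since the graph is simple, (A.1) gives at least one of the identities $x_2=A_2(y_2)$ and $x_3=A_3(y_3)$. The display then gives the other. Hence $\Gamma_{23}=\Gamma_{32}=0$.

(c) Here

$$(1+\sigma_2A_2(y_2))(1+\sigma_3A_3(y_3))=1+\sigma_2x_2+\sigma_3x_3.$$

This fails if $x_2=A_2(y_2)$ and $x_3=A_3(y_3)$, so $2$ and $3$ are adjacent.

Suppose that $2\to3$. Then node $3$ is not a parent of $1$ or $2$, so reversing $1\to2$ preserves $I_1+I_2$ by Lemma A.3. It also preserves $I_3$, and hence the potential. The resulting system differs from the second system only on $\{1,3\}$. By (a), $\tilde f_{21}=f_{23}=\exp(ta^c)$. The first two coefficients in $1+\sigma_2y/(1-cy)=\exp(ta^c)$ give $t=\sigma_2=c$.

(d) Reverse $1\to2$ as in (c). The second system differs from the result exactly in its edges $2\leftarrow3\to1$, and both contain $2\to1$. Now apply (c). ∎

*Proof of Theorem 3.1.* We first show that conditions 1 and 2 are necessary. Let the models be equivalent, let $D$ be the set of reversed edges, and let $S$ be the vertex set of a component. All nodes in $S$ have the same series $a^c$. Lemma A.4 applies to every triple of nodes, with the systems in either order.

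*Condition 1.* For $k\notin S$, apply (a) to $k$ and each reversed edge in $S$. Connectedness gives a common $t_k$.

*Unreversed edges.* Let $k\to j$ be an edge of $G[S]$ outside $D$. Take a path $j=j_0,j_1,\dots,j_m=k$ in $D$, ignoring directions. Let $r$ be the least index with $\{j_{r+1},k\}\in D$. Repeated use of (a) gives $f_{kj_r}=f_{kj}$, so $k\to j_r$ is an edge. The triangle on $k,j_r,j_{r+1}$ has exactly two reversed edges. By (b), they do not form a directed path, so they both leave $j_{r+1}$ in one of the two systems. By (c), $k\to j_r$ is geometric, and therefore so is $k\to j$.

*Non-geometric reversed edges.* Let $i\to j$ be such an edge, and let $k\ne i$ be a parent of $j$ in $G$. If $k\notin S$, condition 1 shows that $k$ is a parent of $i$ in both graphs. If $k\in S$, we claim that $k\to i$ lies in $\tilde G$ and that the edges $\{k,i\}$ and $\{k,j\}$ are geometric. There are four cases.

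- Neither pair is reversed. Then (a) gives $k\to i$, and both edges are geometric by the preceding paragraph.
- Only $\{k,i\}$ is reversed. Then (b) excludes $k\to i$ in $G$, and (c) gives the claim.
- Only $\{k,j\}$ is reversed. Apply (c) to $i\leftarrow j\to k$ in $\tilde G$. The edge $i\to k$ would make $\{i,j\}$ geometric. So the edge is $k\to i$, and (c) gives the claim.
- Both pairs are reversed. By (d), the edge $k\to i$ in $G$ would make $i\to j$ geometric. So $G$ contains $i\to k\to j$, and (d) gives the claim.

Exchanging the two models gives the opposite inclusion of parent sets. This proves condition 2.

*Condition 3 and sufficiency.* Now let $D$ be any set of reversible edges that satisfies conditions 1 and 2. Nodes outside the components of $D$ have $I_j=\tilde I_j$. For a component $S$, we compute $W_S=\sum_{j\in S}(I_j-\tilde I_j)$. For $T\subseteq S$, put

$$m_T=1+\sum_{k\notin S}t_kx_k+c\sum_{k\in T}x_k.$$

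Let $e_\sigma(x',x,m)$ be the value of

$$x\log y-m\,a^c(y)-x'\log\Big(1+\frac{\sigma y}{1-cy}\Big)$$

at its small stationary point $y$, and let $b(x,m)=e_\sigma(0,x,m)$. Both functions are homogeneous of degree one. Lemmas A.1 and A.3 give the following identity for $m=1$, and homogeneity extends it to $m$ near $1$:

$$e_\sigma(x_i,x_j,m)-e_\sigma(x_j,x_i,m)=b(x_j,m)-b(x_i,m). \tag{A.3}$$

Suppose that the edges into $j$ in $G[S]$ are all geometric and come from the set $T$. Then $I_j=b(x_j,m_T)$. Otherwise, $j$ has exactly one non-geometric edge $i\to j$ in $G[S]$. Let $T$ be the set of its other parents in $S$. By condition 2,

$$I_j=e_\sigma(x_i,x_j,m_T),\qquad \tilde I_i=e_\sigma(x_j,x_i,m_T).$$

By (A.3), the contribution $I_j-\tilde I_i$ of this edge to $W_S$ does not depend on $\sigma$.

If $c>0$, we may therefore compute $W_S$ as if all edges inside $S$ were geometric. The stationary point for $b$ is $y=x/(m+cx)$. With $\varphi(m)=m\log m$, this gives

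$$b(x,m)=x\log x+c^{-1}\{\varphi(m)-\varphi(m+cx)\}.$$

Hence

$$W_S=c^{-1}\sum_{T\subseteq S}\nu_T\,\varphi(m_T),\qquad\text{where}\quad \iota(G[S])-\iota(\tilde G[S])=\sum_T\nu_T\langle T\rangle.$$

So condition 3 implies $W_S=0$.

Conversely, suppose that the potentials agree. Restricting to $S$ gives $\sum_T\nu_T\varphi(1+c\sum_{k\in T}x_k)=0$. If $\nu\ne0$, take an inclusion-maximal $T$ with $\nu_T\ne0$. It is nonempty, since the coefficients sum to zero. Differentiating twice in each variable of $T$ removes all other terms and leaves a nonzero function. This contradiction proves condition 3.

If $c=0$, there are no geometric edges. By condition 2, every edge of $G[S]$ is reversed, and every node has at most one parent and one child in $G[S]$. So $G[S]$ is a directed path or cycle, and condition 3 holds by inspection. For a cycle, the differences (A.3) telescope to zero. For a path from $i$ to $j$, they sum to $b(x_j,m_\emptyset)-b(x_i,m_\emptyset)$, which cancels the remaining term $I_i-\tilde I_j$. Again $W_S=0$.

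Thus the three conditions are necessary, and by Lemma A.1 they imply that the potentials agree. The reversed system is nonnegative and has the same $u$ and $\Phi$. By Proposition 2.2, it defines an equivalent model. ∎

Corollary 3.2 is the case in which $D$ must be empty. The next lemma is the form of Lie's theorem that we need, and we include a direct proof.

**Lemma A.5.** If two distinct two-node systems have the same potential, then the first satisfies (2.5) for some homogeneous quartic $Q$.

*Proof.* For $n,\eta\in\mathbb R^2$, write $n^\perp=(n_2,-n_1)$ and $[\eta,n]=\eta\cdot n^\perp$. A dot denotes differentiation with respect to $\omega=\log y$.

Write the curve of a node in Definition 2.4 as $w=(n,A)$, with $n\in\mathbb R^2$. Equation (A.1) reads $n\cdot x=A$. So $\omega(x)$ is constant along lines with direction $n^\perp$, and

$$\nabla\omega=n/v,\qquad v=\dot A-\dot n\cdot x.$$

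Here $v=y(1+O(|x|))>0$ for small positive $x$. The gradient of $I_1$ is $(\log y_1,-\log g(y_1))$, whose derivative in $\omega$ is $n$. The Hessian of $I_1$ is thus $nn^\top/v$, and the same formula holds for $I_2$.

Index the nodes of the first system by $k=1,2$ and those of the second by $k=3,4$, with signs $\epsilon_k=1,1,-1,-1$. From now on, $n_k$ denotes the vector of node $k$. Lemma A.1 gives

$$\sum_{k=1}^4\epsilon_k\,n_kn_k^\top/v_k=0.$$

We have $\Gamma_{21}(y_1)=x_1(\beta+O(|x|))$ and $\Gamma_{12}(y_2)=x_2(\alpha+O(|x|))$. Since $\alpha\ne\tilde\alpha$ and $\beta\ne\tilde\beta$, the four vectors $n_k$ are pairwise independent on a small disc in the positive quadrant. By Lagrange interpolation, the linear relation among the matrices $n_kn_k^\top$ is unique up to scale and has coefficients $1/\prod_{l\ne k}[n_k,n_l]$. So there is an analytic function $\lambda(x)$ with $\epsilon_kv_k=\lambda\prod_{l\ne k}[n_k,n_l]$ for all $k$. Define

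$$q(x,\eta)=\lambda(x)\prod_{l=1}^4[\eta,n_l(x)],\qquad \mathcal D=\eta^\perp\cdot\nabla_x.$$

We claim that $\mathcal Dq=0$. Fix $k$ and omit it from the notation. Write $q=[\eta,n]\,r(x,\eta)$, so that $r(x,n)=\epsilon v$. Since $\mathcal D\omega=-[\eta,n]/v$,

$$\mathcal Dq=[\eta,n]\,\big(\mathcal Dr-[\eta,\dot n]\,r/v\big).$$

Along the line through $x$ with direction $n^\perp$, the vector $n$ is constant and $v$ has derivative $[n,\dot n]$. So the second factor vanishes at $\eta=n$. The binary quintic $\mathcal Dq$ therefore has four double roots, and it must be zero.

For $\eta=(1,t)$, the claim says that $\partial_2q=t\,\partial_1q$. The Taylor series of $q$ at the center $x^0$ of the disc is then

$$q=\sum_{m\ge0} q_m(t)\,\big(\eta\cdot(x-x^0)\big)^m,\qquad q_m=\partial_1^mq(x^0,\eta)/m!.$$

The polynomial $t^mq_m=\partial_2^mq(x^0,\eta)/m!$ has degree at most four. So $q_m=0$ for $m>4$, and $\deg q_m\le4-m$ otherwise. Homogenizing gives $q(x,\eta)=Q(\eta,\eta\cdot x)$ for a homogeneous quartic $Q$.

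Finally, let $k\in\{1,2\}$ and take the gradient in $\eta$ at $\eta=n$:

$$(\partial_1Q,\partial_2Q)(w)+\partial_3Q(w)\,x=(\dot A-\dot n\cdot x)\,n^\perp.$$

Moving $x$ in direction $n^\perp$ leaves $w$ fixed and yields $\partial_3Q(w)=[n,\dot n]$. The identity $[n,\dot n]\,x=(n\cdot x)\dot n^\perp-(\dot n\cdot x)n^\perp$ then gives

$$\nabla Q(w)=\big(\dot An^\perp-A\dot n^\perp,\ [n,\dot n]\big)=w\times\dot w.$$

This holds on an interval of small values of $y$, and hence as an identity of power series. ∎

**Lemma A.6.** If two distinct nonnegative two-node systems with $a_1=a_2=y$ have the same potential, then $f,g,\tilde f,\tilde g$ all have degree at most one.

*Proof.* By Lemma A.2, we may assume that $\beta>\tilde\beta$, so that $\tilde\alpha>\alpha$. Substituting $f=F_1/(1+\beta s)$ into $H$ gives

$$\frac{H}{F_1^2}=\frac{\beta s}{1+\beta s}\,\frac{F_1'}{F_1}+\frac{(\tau-\beta^2)s}{(1+\beta s)^2}.$$

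Equating this with its counterpart for the second system yields

$$(\beta-\tilde\beta)\frac{F_1'}{F_1}=(\tilde\tau-\tilde\beta^2)\frac{1+\beta s}{1+\tilde\beta s}-(\tau-\beta^2)\frac{1+\tilde\beta s}{1+\beta s}. \tag{A.4}$$

So $f$ continues analytically along $[0,\infty)$. Pringsheim's theorem states that a series with nonnegative coefficients and finite radius of convergence is singular at that radius. Hence $f$ is entire, and all residues of $f'/f$ are nonnegative. By (A.4), the residue at $-1/\beta$ is $-\tau/\beta^2$. Thus $\tau=0$. Exchanging the nodes and the systems gives $\tilde\rho=0$.

The coefficients of $s^2$ in $F_1$ and $F_2$ now give $\rho+\alpha\beta=\tilde\alpha\tilde\beta$ and $\alpha\beta=\tilde\tau+\tilde\alpha\tilde\beta$. So $\rho=\tilde\tau=0$. Equation (A.4) then integrates to $F_1=(1+\beta s)(1+\tilde\beta s)$. Therefore $f=1+\tilde\beta s$ and $\tilde f=1+\beta s$. The claim for $g$ and $\tilde g$ follows by symmetry. ∎

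*Proof of Theorem 3.4.* Restrict both systems to a pair. If the pair is not adjacent in one model, then $\alpha+\beta=0$ in both. All slopes vanish by nonnegativity, and Lemma A.2 shows that the restrictions coincide. For adjacent pairs, apply Lemma A.5 or Lemma A.6. If all pairs agree, then the normal forms agree, and so do the models by Proposition 2.2. ∎

*Proof of Corollary 3.5.* The cascade has generating function $\sum_i\mu_ih_i$. The model with the same offspring laws and Poisson noises of means $\mu_i$ has generating function $\exp(\sum_i\mu_ih_i-1)$. Apply the second case of Theorem 3.4. ∎

Below we use the inequality of Harris (1960): two events that are both decreasing in a family of independent variables are nonnegatively correlated. The least solution of (2.1) is increasing in all noise and offspring variables.

*Proof of Proposition 3.6.* Given $X_{N(i)}=0$, node $i$ is isolated in the model of Proposition 2.2(3). It is therefore independent of the remaining nodes, which proves the second claim.

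Now let $i\to j$ be an edge, and first take $S=\emptyset$. Let $X'$ be the least solution when all offspring variables of node $i$ are set to zero. Then $X'\le X$, and $X'=X$ whenever $X_i'=0$. In particular, $\{X_i=0\}=\{X_i'=0\}$. If $X_i>0$ and $X_j=0$, then $X_j'=0$ and $\xi_{ij}^{(1)}=0$. The last event is independent of $X'$. Hence

$$\begin{aligned}\mathbb P(X_i>0,X_j=0)\,\mathbb P(X_i=0)&\le\mathbb P(\xi_{ij}=0)\,\mathbb P(X_i'>0,X_j'=0)\,\mathbb P(X_i'=0)\\&\le\mathbb P(\xi_{ij}=0)\,\mathbb P(X_i=X_j=0)\,\mathbb P(X_i>0),\end{aligned}$$

where the second step is Harris's inequality for $X'$. Subtracting the left-hand side from $\mathbb P(X_i=X_j=0)\,\mathbb P(X_i>0)$ gives $d_\emptyset(i,j)$. Therefore

$$d_\emptyset(i,j)\ge\mathbb P(\xi_{ij}>0)\,Z(\{i,j\})\,\mathbb P(\varepsilon_i=1).$$

For general $S$, apply this bound to the model of Proposition 2.2(3), whose laws we denote by $\mathbb P^S$. This gives

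$$d_S(i,j)\ge Z(S)\,Z(S\cup\{i,j\})\,\mathbb P^S(\xi_{ij}>0)\,\mathbb P^S(\varepsilon_i=1)>0. \tag{A.5}$$

∎

*Proof of Theorem 3.7.* After $S$ is removed, $\{i,j\}$ is a component of the skeleton. By Proposition 2.2,

$$\sum_rR_r(t)z^r=Z(S\cup\{i,j\})\exp\Phi_{ij}(u_iz,u_jt), \tag{A.6}$$

where $\Phi_{ij}$ is the potential of the pair.

If $j\to i$ is absent, then $\Phi_{ij}=a_i(s_if_{ij}(s_j))+a_j(s_j)$. So $R_r(t)$ is a constant multiple of $R_0(t)f_{ij}(u_jt)^r$. Since $R_1(0)>0$, part 1 follows.

For part 2, note that $v_K(i,j)$ is nondecreasing in $K$. Suppose that it vanishes for all $K$. Then each $R_r$ is a constant multiple of $R_0(R_1/R_0)^r$. Define a real convergent series $\tilde f_{ij}$ by $\tilde f_{ij}(u_jt)=R_1(t)/(u_iR_0(t))$. Evaluating the constants at $t=0$ shows that

$$\Phi_{ij}=a_i(s_i\tilde f_{ij}(s_j))+a_j(s_j).$$

We have thus found a second system with the same potential and without the edge $j\to i$. By Lemma A.5, the pair is quartic. If $i\to j$ is absent from $G$, Lemma A.3 shows that $j\to i$ is reversible. Neither lemma requires the second system to be nonnegative. ∎

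### A.3 Section 4

*Proof of Lemma 4.1.* Harris's inequality and (4.1) give $Z(T)\ge\gamma^{|T|}$. In the conditional model, $\kappa_j$ is replaced by the value $\kappa_j^S$ of $y_j$ at the vector that equals $u$ outside $S$ and zero on $S$. Since $y_j$ has nonnegative coefficients, $u_j\le\kappa_j^S\le\kappa_j$. Also, $u_j/\kappa_j\ge\gamma^\Delta$. Therefore

$$\mathbb P^S(\xi_{ij}=1)=\frac{\alpha_{ij}\kappa_j^S}{f_{ij}(\kappa_j^S)}\ge\frac{u_j}{\kappa_j}\,\mathbb P(\xi_{ij}=1)\ge\gamma^{\Delta+1}.$$

In the same way, $\mathbb P^S(\varepsilon_i=1)\ge\gamma^{\Delta+1}$. Inserting these bounds into (A.5) proves the first claim.

Step 1 uses at most $(p+1)^{\Delta+2}$ probabilities $Z(T)$. If each is estimated within $\gamma^{4\Delta+4}/9$, then each $d_S(i,j)$ has error at most $4\gamma^{4\Delta+4}/9$, and all adjacency decisions are correct. Hoeffding's inequality and a union bound complete the proof. ∎

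*Proof of Theorem 4.2.* With the true skeleton, step 2 uses at most $p^2(K+1)^2$ probabilities. By Hoeffding's inequality, these and the probabilities of step 1 are all estimated within $\eta$ with the stated probability. On this event, the skeleton is correct.

Truncate the series $R_r$ at degree $K$. The true and empirical coefficient vectors have $\ell_1$ norm at most one, and they differ by at most $(K+1)\eta$ in that norm. Each matrix entry is a coefficient of a product of at most $K$ such series. It therefore lies in $[0,1]$ and has error at most $K(K+1)\eta$. Each minor has error at most $4K(K+1)\eta<\delta/2$. By Theorem 3.7(1) and the assumed margin, all decisions in step 2 are correct. ∎

*Proof of Corollary 4.3.* Let $j\to i$ be an edge, and use the two-node notation with $i=1$ and $j=2$. By (A.6),

$$R_0R_2/R_1^2=\tfrac12+(H/F_1^2)(u_jt).$$

The minor formed by the first two columns of $C_2^{i\to j,2}$ is $R_1(0)^4$ times the derivative of this ratio at zero. For Poisson noise, $H(0)=0$ and $H'(0)=\tau+\alpha\beta$. The minor thus equals

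$$\big(Z(S\cup\{i,j\})\,u_i\big)^4\,u_j\,(\tau+\alpha\beta).$$

We have $Z(S\cup\{i,j\})\ge\gamma^{2\Delta}$ and $u_i,u_j\ge\gamma^{\Delta+1}$. Since $\mathbb P(\varepsilon_i=0)\ge\mathbb P(X_i=0)\ge\gamma$, we also have $\kappa_i\le1/\gamma$. Hence

$$\tau=\frac{\mathbb P(\xi_{ji}=2)}{\mathbb P(\xi_{ji}=0)\,\kappa_i^2}\ge\gamma^3,$$

and the minor is at least $\gamma^{13\Delta+8}$. ∎
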